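# A FISCHER–BURMEISTER-TYPE FUNCTION FOR EVERY MAXIMAL MONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semismooth Newton methods are easy to globalize when the squared norm of the residual is continuously differentiable. The Fischer–Burmeister function has this property, but it is tied to boxes and symmetric cones. We construct such a function for the inclusion $0\in F(x)+T(x)$, where $F$ is continuously differentiable and $T$ is any maximal monotone operator on $\mathbb R^n$. It is defined by a scalar equation involving a smoothing of the resolvent of $T$, and it can be chosen (strongly) semismooth exactly when the resolvent is. For monotone $F$, the resulting system is a diffeomorphism outside the solution set, its level sets are bounded exactly when the solution set is nonempty and bounded, and the damped Newton method drives the natural residual to zero whenever a solution exists. At an isolated solution with a Lipschitzian error bound, (strong) semismoothness then gives superlinear (quadratic) convergence without a nonsingularity assumption. The construction also yields a smooth merit function for every locally Lipschitz equation on a bounded box.

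**Key Words.** Fischer–Burmeister function, merit function, maximal monotone operator, variational inequality, semismooth functions, Newton's method.

## 1 Introduction

This paper deals with the inclusion

$$0\in F(x)+T(x), \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $T$ is maximal monotone. Its solution set is denoted by $S$. Taking for $T$ the normal cone mapping $N_K$ of a closed convex set $K$, we obtain variational inequalities, conic complementarity problems and optimality conditions. With the resolvent $J:=(I+T)^{-1}$ and the natural residual

$$R(x,y):=x-J(x-y), \tag{2}$$

problem (1) reads $R(x,F(x))=0$.

Our starting point is the trust-region method of Kanzow and Klug [14] for a semismooth equation $G(x)=0$ on a box. Its global theory rests on the following assumption.

**(A)** The merit function $f:=\frac12\|G\|^2$ is of class $C^1$.

The natural residual usually violates (A). The nonsmooth examples cited in [14] come from the function $\varphi(a,b)=a+b-\sqrt{a^2+b^2}$ of Fischer and Burmeister [11] and its penalized version [4]. For $K=\mathbb R^n_+$, these give strongly semismooth functions for which (A) holds, and all stationary points of $f$ are solutions if $F$ is monotone [9, 13]. There are extensions to boxes [26] and to symmetric cones [5, 18, 27]. They use coordinates or a Jordan algebra, and we know of no counterpart for general convex cones, convex sets or monotone operators.

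We show that no such structure is needed. For every $T$, we construct $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, independent of $F$, such that $G(x):=\Phi(x,F(x))$ has the following properties.

(i) $\|G\|$ is comparable to the norm of the natural residual on bounded sets, and (A) holds.

(ii) $\Phi$ is (strongly) semismooth if $J$ is. If $J$ is not, then no function comparable to $R$ is.

If $F$ is monotone, more is true.

(iii) $G$ is a diffeomorphism from $\mathbb R^n\setminus S$ onto its image. Thus the Newton equation is uniquely solvable at every nonsolution, and all stationary points of $f$ solve (1).

(iv) The level sets of $f$ are bounded if and only if $S$ is nonempty and bounded. Newton's method with an Armijo rule drives the natural residual to zero whenever $S\neq\emptyset$.

(v) The inverse Jacobians of $G$ are bounded near an isolated solution with a Lipschitzian error bound. The convergence is then Q-superlinear if $G$ is semismooth, and Q-quadratic if $G$ is strongly semismooth.

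Even for $K=\mathbb R^n_+$, no componentwise NCP-function achieves (iii), see Example 4.3.

The idea comes from the fact that $\varphi=\varphi(a,b)$ solves

$$\varphi=\tfrac12\Big(a+b-\sqrt{(a-b)^2+2\varphi^2}\Big). \tag{3}$$

So $\varphi$ is a smoothing of $\min\{a,b\}$ whose parameter is its own absolute value. We impose the same relation on a smoothing of $J$, and we add a bounded regularization term whose size is chosen to give (iv). A Gaussian average of $J$ yields (i)–(v) for every $T$. If $T=N_K$ and a self-concordant barrier for $K$ is available, integrals can be avoided.

Two lines of earlier work are closest. The D-gap function [19, 28] is a smooth unconstrained merit function for any closed convex $K$, but its stationary points need not be solutions if $F$ is merely monotone. Smoothing Newton methods [22] keep the smoothing parameter as a separate variable. They have been combined with regularization [20], with convolution [21] and with barriers [6, 7], and we take both kinds of smoothing from these papers. Mollifying a scalar function at a scale given implicitly by the result is a device from Lieberman's regularized distance [16]. Fast convergence under error bounds is known for methods that use several linearizations or solve a linearized inclusion in each step [3, 15]. The new point here is that one fixed system of $n$ equations has all the properties (i)–(v).

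Section 2 contains the construction. Sections 3 and 4 treat global and local convergence. Section 5 removes Assumption (A) from the setting of [14] for bounded boxes, and gives a merit function for $T=N_K$ that needs only projections. Section 6 lists some limitations.

We use the Euclidean norm, and $P_K$ is the projection onto $K$. For a locally Lipschitz $H$, the generalized Jacobian [8] is $\partial H$. We call $H$ *semismooth* at $z^*$ [23] if it is directionally differentiable there and

$$\max_{V\in\partial H(z)}\|H(z)-H(z^*)-V(z-z^*)\|=o(\|z-z^*\|), \tag{4}$$

and *strongly semismooth* if the right-hand side is $O(\|z-z^*\|^2)$. By the definition of $\partial H$, it suffices to check (4) with $V=H'(z)$ at points of differentiability. Both properties are preserved by composition [10, Section 7.4]. A function of $(z,t)$, $t\ge0$, is called (strongly) semismooth at $(z^*,0)$ if its even extension in $t$ is. The mean value theorem [8, Proposition 2.6.5] gives

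$$\limsup_{\theta\downarrow0}\|H(z+\theta h)-H(z)\|/\theta\le\max_{V\in\partial H(z)}\|Vh\|. \tag{5}$$

Standard facts on monotone mappings are taken from [24, Chapter 12]. In particular, $J$ is firmly nonexpansive, and the Jacobians $V$ of such a mapping satisfy $\langle Vw,w-Vw\rangle\ge0$.

## 2 Description of the Construction

We begin with a general way of eliminating a smoothing parameter. Let $U\subseteq\mathbb R^m$ be open. Let $\Psi:U\times[0,\infty)\to\mathbb R^n$ be locally Lipschitz, of class $C^2$ for $t>0$, and subject to two conditions.

**(E1)** $\|\Psi(z,t)-\Psi(z,t')\|\le\lambda(z)|t-t'|$ for a continuous $\lambda:U\to[0,1)$.

**(E2)** $t\|\Psi''(z,t)\|$ is bounded for $z$ in a compact set and bounded $t>0$.

**Lemma 2.1** *For each $z\in U$, there is exactly one vector $\Phi(z)$ with*

$$\Phi(z)=\Psi(z,\|\Phi(z)\|), \tag{6}$$

*and the following statements hold.*

*(a) $(1-\lambda(z))\|\Phi(z)\|\le\|\Psi(z,0)\|\le(1+\lambda(z))\|\Phi(z)\|$.*

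*(b) $\Phi$ is locally Lipschitz. Where $t:=\|\Phi(z)\|>0$, it is of class $C^2$, and*

$$\Phi'(z)=E^{-1}\Psi_z(z,t),\qquad E:=I-\Psi_t(z,t)\nu^T,\qquad \nu:=\Phi(z)/t. \tag{7}$$

*Here $\|E\|\le2$ and $\|E^{-1}\|\le1/(1-\lambda(z))$.*

*(c) $\psi:=\frac12\|\Phi\|^2$ is differentiable, and $\nabla\psi$ is locally Lipschitz.*

*(d) If $\Phi(z^*)=0$ and $\Psi$ is (strongly) semismooth at $(z^*,0)$, then $\Phi$ is (strongly) semismooth at $z^*$.*

**Proof.** The mapping $r\mapsto\Psi(z,\|r\|)$ is a contraction, so (6) has a unique solution. Statement (a) follows from $\|\Phi(z)-\Psi(z,0)\|\le\lambda(z)\|\Phi(z)\|$.

(b) With $t':=\|\Phi(z')\|$, which is locally bounded by (a), we have

$$(1-\lambda(z))\|\Phi(z)-\Phi(z')\|\le\|\Psi(z,t')-\Psi(z',t')\|.$$

Hence $\Phi$ is locally Lipschitz. Since $\|\Psi_t\|\le\lambda(z)<1$, the remaining claims follow from the implicit function theorem applied to $r-\Psi(z,\|r\|)=0$.

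(c) We work on a closed ball in $U$. At a zero $z$ of $\Phi$ we have $\psi(z+h)=O(\|h\|^2)$, so $\nabla\psi(z)=0$. Thus $\|\nabla\psi\|\le C\|\Phi\|$ on the whole ball. At the other points, differentiating (7) and using (E2) and $\|\nu'\|\le C/t$ gives $\|\Phi''\|\le C/t$. Therefore

$$\nabla^2\psi=\Phi'^T\Phi'+\sum_i\Phi_i\nabla^2\Phi_i$$

is bounded there. This gives the Lipschitz estimate on every segment $[z,z']$ without a zero of $\Phi$. If the segment contains a zero $\bar z$, then

$$\|\nabla\psi(z)\|+\|\nabla\psi(z')\|\le C(\|z-\bar z\|+\|\bar z-z'\|)=C\|z-z'\|.$$

(d) Let $\Phi$ be differentiable at $z=z^*+h$. If $t>0$, then $t=O(\|h\|)$, and (7) yields

$$E\big(\Phi(z)-\Phi'(z)h\big)=\Psi(z,t)-\Psi_z(z,t)h-\Psi_t(z,t)t=o(\|h\|).$$

If $t=0$, then $\Psi(\cdot,0)$ vanishes at both $z$ and $z^*$. By (a), (5) and its semismoothness at $z^*$, we get $\Phi'(z)h=o(\|h\|)$. In the strongly semismooth case, both bounds are $O(\|h\|^2)$.

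Finally, every accumulation point $r$ of the bounded quotients $\Phi(z^*+\theta h)/\theta$, $\theta\downarrow0$, satisfies $r=\Psi'((z^*,0);(h,\|r\|))$. By (E1), the right-hand side is a contraction in $r$. So the accumulation point is unique, and $\Phi$ is directionally differentiable at $z^*$. $\square$

The next lemma collects properties of averages. Results of this kind appear in [21].

**Lemma 2.2** *Let $H:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and let $\rho$ be a smooth probability density that is Gaussian or compactly supported. Then*

$$H^\rho(z,\varepsilon):=\int H(z+\varepsilon w)\rho(w)\,dw$$

*is Lipschitz and smooth for $\varepsilon>0$, and $\varepsilon\|(H^\rho)''\|$ is bounded. It is (strongly) semismooth at $(z^*,0)$ if $H$ is (strongly) semismooth at $z^*$.*

**Proof.** Lipschitz continuity is clear. For $\varepsilon>0$, Rademacher's theorem and dominated convergence give

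$$(H^\rho)'(z,\varepsilon)(h,\theta)=\int H'(\zeta)(h+\theta w)\rho(w)\,dw,\qquad\zeta:=z+\varepsilon w. \tag{8}$$

If $\zeta$ is taken as the variable of integration, further derivatives fall on the kernel, and each costs a factor $O(1/\varepsilon)$. This proves smoothness and the bound. By (8), the remainder in (4) for $H^\rho$ at $(z,\varepsilon)$ is

$$\int\big[H(\zeta)-H(z^*)-H'(\zeta)(\zeta-z^*)\big]\rho(w)\,dw.$$

The bracket is at most $C\|\zeta-z^*\|$ in norm, and it is $o(\|\zeta-z^*\|)$ near $z^*$. By dominated convergence, the integral is $o(\|z-z^*\|+\varepsilon)$. In the strongly semismooth case, the bracket is at most $C\|\zeta-z^*\|^2$ for all $\zeta$, which gives the quadratic bound.

If the even extension is differentiable at $(z,0)$, its derivative there is $(H'(z),0)$, so these points cause no difficulty. The directional derivative at $(z^*,0)$ is $\int H'(z^*;h+|\theta|w)\rho(w)\,dw$. $\square$

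We call $P:\mathbb R^n\times[0,\infty)\to\mathbb R^n$ an *admissible smoothing* if $P(\cdot,0)=J$ and the following conditions hold.

**(P1)** Each $P(\cdot,\varepsilon)$ is firmly nonexpansive, and $\|P(u,\varepsilon)-P(u,\varepsilon')\|\le|\varepsilon-\varepsilon'|$.

**(P2)** $P$ is of class $C^2$ for $\varepsilon>0$, and $\varepsilon\|P''\|$ is bounded.

**(P3)** For each $\varrho>0$, there is a constant $C_\varrho$ such that

$$\|P_u(u',\varepsilon)w-m\|^2\le C_\varrho\langle m,w-m\rangle,\qquad m:=P_u(u,\varepsilon)w,$$

for all $w$, all $\varepsilon>0$ and all $u,u'$ with $\|u'-u\|\le\varrho\varepsilon$.

Condition (P3) is used only in Section 4.

**Proposition 2.3** *(a) For every $T$, the Gaussian smoothing $P(u,\varepsilon):=\mathbb E\,J(u+\varepsilon\xi)$, $\xi\sim\mathcal N(0,I/n)$, is admissible.*

*(b) Let $T=N_K$, where $K$ has nonempty interior and a $\vartheta$-self-concordant barrier $b$. Then the solution $p=P(u,\varepsilon)$ of $p+(\varepsilon^2/\vartheta)\nabla b(p)=u$, together with $P(\cdot,0):=P_K$, is an admissible smoothing.*

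**Proof.** (a) Averages of firmly nonexpansive mappings are firmly nonexpansive, and $\mathbb E\|\xi\|\le1$. This gives (P1), and Lemma 2.2 gives (P2). Put $X:=J'(u+\varepsilon\xi)w$. Then $\mathbb EX=m$ and $\|X\|^2\le\langle X,w\rangle$, so that

$$\mathbb E\|X-m\|^2\le\langle m,w-m\rangle.$$

For $u'=u+\varepsilon a$, a shift of the Gaussian density gives

$$P_u(u',\varepsilon)w-m=\mathbb E[(X-m)\Lambda],\qquad\Lambda:=\exp\big(n\langle a,\xi\rangle-n\|a\|^2/2\big).$$

Since $\mathbb E\Lambda^2=e^{n\|a\|^2}$, the Cauchy–Schwarz inequality yields (P3).

(b) Write $|h|_p:=\langle\nabla^2b(p)h,h\rangle^{1/2}$. We use the following properties of $b$ from [17], valid for $p\in\operatorname{int}K$ and $a\in K$:

$$|\langle\nabla b(p),h\rangle|\le\sqrt\vartheta\,|h|_p,\qquad|\nabla^3b(p)[h_1,h_2,h_3]|\le2|h_1|_p|h_2|_p|h_3|_p,\qquad\langle\nabla b(p),a-p\rangle\le\vartheta.$$

Let $\mu:=\varepsilon^2/\vartheta$, $W:=\mu\nabla^2b(p)$ and $Q:=(I+W)^{-1}=P_u$. Since $\|W^{1/2}Q\|\le\frac12$, we have $|Qh|_p\le\|h\|/(2\sqrt\mu)$. Consequently, if $|\langle g,h\rangle|\le\kappa|h|_p$ for all $h$, then

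$$\|Qg\|\le\kappa/(2\sqrt\mu),\qquad|Qg|_p\le\kappa/\mu. \tag{9}$$

The second bound follows from $\mu|Qg|_p^2\le\langle g,Qg\rangle$.

The mapping $P(\cdot,\varepsilon)$ is a resolvent and hence firmly nonexpansive. By (9), the vector $P_\varepsilon=-(2\varepsilon/\vartheta)Q\nabla b(p)$ has norm at most one. For $a=P_K(u)$, adding $\langle u-p,a-p\rangle\le\varepsilon^2$ and $\langle u-a,p-a\rangle\le0$ gives $\|p-a\|\le\varepsilon$. Thus (P1) holds.

Since $b$ is of class $C^3$, the mapping $P$ is of class $C^2$ for $\varepsilon>0$. Along a line of unit speed in $(u,\varepsilon)$, we have $\dot p=Q(\dot u-\dot\mu\nabla b)$, so $|\dot p|_p=O(1/\varepsilon)$. Moreover,

$$\ddot p=-Qg,\qquad g:=\ddot\mu\nabla b+2\dot\mu\nabla^2b\,\dot p+\mu\nabla^3b[\dot p,\dot p].$$

Here (9) applies with $\kappa=O(1)$, which proves (P2).

For (P3), fix $\varepsilon$ and move from $u$ to $u'$ in unit time. Then $2|\dot p|_p\le c:=\varrho\sqrt\vartheta$, so $|\langle\dot Wh_1,h_2\rangle|\le c\mu|h_1|_p|h_2|_p$. Along this path, let $m:=Qw$ and $q:=\langle m,w-m\rangle=\mu|m|_p^2$. From $\dot m=-Q\dot Wm$ and (9), we get $\|\dot m\|\le c\sqrt q/2$ and $|\dot m|_p\le c|m|_p$. Hence

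$$\dot q=\langle\dot Wm,m\rangle+2\langle Wm,\dot m\rangle\le3cq.$$

Integration gives (P3) with $C_\varrho=c^2e^{3c}/4$. $\square$

We can now define our function. Fix an admissible smoothing. For $x,y\in\mathbb R^n$, write

$$u:=x-y,\qquad v:=x+y,\qquad s:=\sqrt{1+\|v\|^2},\qquad\sigma(v):=v/s.$$

Let $\Phi(x,y)$ be the solution of (6) for

$$\Psi(x,y,t):=x-P\Big(u,\frac{t}{4s^2}\Big)+t\,\sigma(v). \tag{10}$$

**Theorem 2.4** *The function $\Phi$ is well-defined and has the following properties.*

*(a) $\frac12\|R\|\le\|\Phi\|\le4s^2\|R\|$. In particular, $\Phi(x,y)=0$ if and only if $0\in y+T(x)$.*

*(b) $\Phi$ is locally Lipschitz and of class $C^2$ outside its zero set, and $\|\Phi\|^2$ has a locally Lipschitz gradient everywhere.*

*Now let $z^*=(x^*,y^*)$ be a zero of $R$, and put $u^*:=x^*-y^*$.*

*(c) If $P$ is (strongly) semismooth at $(u^*,0)$, then so is $\Phi$ at $z^*$. For the Gaussian smoothing, this is the case whenever $J$ is (strongly) semismooth at $u^*$.*

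*(d) Let $\tilde\Phi$ be any locally Lipschitz mapping that has the same zeros as $R$ and satisfies $\|R\|\le C\|\tilde\Phi\|$ near $z^*$. If $\tilde\Phi$ is (strongly) semismooth at $z^*$, then so is $J$ at $u^*$.*

**Proof.** Condition (E1) holds with $\lambda=\|\sigma\|+1/(4s^2)$. Indeed,

$$1-\|\sigma\|\ge\tfrac12(1-\|\sigma\|^2)=\frac1{2s^2},$$

so $1-\lambda\ge1/(4s^2)$. Condition (E2) follows from (P2). Hence (a)–(c) are consequences of Lemmas 2.1 and 2.2.

(d) The zeros of $R$ are the points $z(u):=(J(u),J(u)-u)$. For $h=(h_1,h_2)$, we have

$$R(z(u)+h)=J(u)+h_1-J(u+h_1-h_2).$$

Let $J$ be differentiable at $u$, and take $h:=z(u)-z^*=O(\|u-u^*\|)$. Then

$$\lim_{\theta\downarrow0}R(z(u)+\theta h)/\theta=J(u)-J(u^*)-J'(u)(u-u^*).$$

By (5), the norm of this limit is at most $C\max\{\|Vh\|:V\in\partial\tilde\Phi(z(u))\}$. Since $\tilde\Phi$ vanishes at $z(u)$ and $z^*$, this is $o(\|h\|)$, or $O(\|h\|^2)$ in the strong case. So $J$ satisfies (4).

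Next, fix $a\in\mathbb R^n$ and let $h$ be an accumulation point of $(z(u^*+\theta a)-z^*)/\theta$ as $\theta\downarrow0$. Then $h_1-h_2=a$ and $\tilde\Phi'(z^*;h)=0$. Hence $R(z^*+\theta h)=o(\theta)$, which says that $J'(u^*;a)$ exists and equals $h_1$. $\square$

From now on, $G(x):=\Phi(x,F(x))$ and $f:=\frac12\|G\|^2$. By Theorem 2.4, Assumption (A) holds, and $G$ is of class $C^1$ outside $S$. We apply the classical damped Newton method, with no safeguard.

**Algorithm 2.5** (Damped Newton Method)

(S.0) Choose $x^0\in\mathbb R^n$ and put $k:=0$.

(S.1) If $G(x^k)=0$, stop.

(S.2) Solve $G'(x^k)p^k=-G(x^k)$.

(S.3) Take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ with $f(x^k+\alpha_kp^k)\le(1-\alpha_k/2)f(x^k)$.

(S.4) Put $x^{k+1}:=x^k+\alpha_kp^k$, increase $k$ by one, and return to (S.1).

**Remark 2.6** (a) Evaluating $\Phi$ amounts to solving the scalar equation $t-\|\Psi(x,y,t)\|=0$, whose left-hand side is strictly increasing. For $K=\mathbb R^n_+$ with the logarithmic barrier,

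$$\Psi_i(x,y,t)=\tfrac12\Big(x_i+y_i-\sqrt{(x_i-y_i)^2+t^2/(4ns^4)}\Big)+t(x_i+y_i)/s.$$

(b) Locally Lipschitz mappings definable in an o-minimal structure are semismooth [1]. The barrier smoothing is therefore semismooth whenever $b$ is definable, as used in [6]. This covers the usual barriers of the exponential and power cones. For a symmetric cone with the trace inner product, unit element $e$ and $b=-\log\det$, we get $P=\frac12\big(u+\sqrt{u^2+4\varepsilon^2e/\vartheta}\big)$, which is strongly semismooth [25].

## 3 Global Convergence

Throughout this section, $F$ is monotone and $u,v,s$ are evaluated at $y=F(x)$. For $t>0$, let $M(x,t)$ be the Jacobian of $x\mapsto\Psi(x,F(x),t)$. By (7),

$$G'(x)=E^{-1}M(x,\|G(x)\|)\qquad\text{for }x\notin S.$$

Given $h\in\mathbb R^n$, we write $h^\pm:=h\pm F'(x)h$ and $m:=P_uh^-$. Differentiating (10) gives

$$Mh=h-m+tBh^+,\qquad B:=\sigma'(v)+\frac{P_\varepsilon v^T}{2s^4}. \tag{11}$$

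**Lemma 3.1** *For all $x,h\in\mathbb R^n$ and $t>0$,*

$$\langle Mh,h^+\rangle\ge\|h-m\|^2+\langle m,h^--m\rangle+\frac{t}{2s^3}\|h^+\|^2, \tag{12}$$

*and all three terms on the right are nonnegative. In particular, $\|M(x,t)^{-1}\|\le2s^3/t$.*

**Proof.** Expanding the inner products shows that

$$\langle h-m,h^+\rangle=\|h-m\|^2+\langle m,h^--m\rangle+\langle h,F'(x)h\rangle.$$

The last two terms are nonnegative by (P1) and monotonicity. The smallest eigenvalue of $\sigma'(v)=I/s-vv^T/s^3$ is $1/s^3$, and the second term of $B$ has norm at most $1/(2s^3)$. This proves (12). The bound on the inverse follows because $\|h^+\|\ge\|h\|$. $\square$

The mapping $x\mapsto v=x+F(x)$ is strongly monotone, and hence a $C^1$-diffeomorphism of $\mathbb R^n$. We take $v$ as a new variable and put

$$D_t(v):=\Psi(x,F(x),t),\qquad t\ge0.$$

By (12), $D_t$ has a positive definite Jacobian for $t>0$, so it is strictly monotone. Moreover, (P1) gives

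$$\|D_t(v)-D_0(v)-t\sigma(v)\|\le\frac{t}{4s^2}. \tag{13}$$

Letting $t\downarrow0$, we see that $D_0(v)=R(x,F(x))$ is monotone as well. Its zero set

$$Z:=\{x+F(x):x\in S\}$$

is therefore closed and convex. It is bounded if and only if $S$ is. If $S\ne\emptyset$, its recession cone is

$$Z^\infty=\{d:\langle D_0(w),d\rangle\le0\ \text{for all }w\}. \tag{14}$$

To see this, fix $v^*\in Z$. By Minty's lemma, $v^*+\theta d\in Z$ if and only if $\langle D_0(w),w-v^*-\theta d\rangle\ge0$ for all $w$. This holds for all $\theta\ge0$ exactly when $d$ belongs to the right-hand side of (14).

The next lemma describes how a sequence can tend to infinity. In its applications, it is essential that $\|\sigma(v)\|\to1$ as $\|v\|\to\infty$.

**Lemma 3.2** *Let $S\ne\emptyset$, $\|v^k\|\to\infty$ and $d^k:=v^k/\|v^k\|$. Let $t_k\ge0$ be bounded, let $\gamma_k\ge0$, and suppose that*

$$r^k:=D_0(v^k)+(t_k+\gamma_k)d^k\quad\text{satisfies}\quad\|r^k\|\le t_k+o(1).$$

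*Then $D_0(v^k)\to0$ and $r^k-t_kd^k\to0$, and all accumulation points of $\{d^k\}$ lie in $Z^\infty$.*

**Proof.** Take $v^*\in Z$. Since $(v^k-v^*)/\|v^k\|=d^k+o(1)$, the inequality $\langle D_0(v^k),v^k-v^*\rangle\ge0$ gives

$$(t_k+\gamma_k)(1+o(1))\le\langle r^k,d^k\rangle+o(1)\le t_k+o(1).$$

Hence $\gamma_k\to0$ and $\langle r^k,d^k\rangle=t_k+o(1)$. It follows that

$$\|r^k-t_kd^k\|^2=\|r^k\|^2-2t_k\langle r^k,d^k\rangle+t_k^2\to0,$$

and so $D_0(v^k)\to0$. For any $w$, divide $\langle D_0(v^k)-D_0(w),v^k-w\rangle\ge0$ by $\|v^k\|$. In the limit, $\langle D_0(w),d\rangle\le0$ for each accumulation point $d$ of $\{d^k\}$. Now use (14). $\square$

By (13), the lemma applies with $t_k=\|G(x^k)\|$ and $\gamma_k=0$ whenever $\|x^k\|\to\infty$ and $\{G(x^k)\}$ is bounded. This leads to our main structural result.

**Theorem 3.3** *Let $F$ be monotone.*

*(a) $G$ is a $C^1$-diffeomorphism from $\mathbb R^n\setminus S$ onto an open set, and $\|G'(x)^{-1}\|\le4s^3/\|G(x)\|$ there. Every stationary point of $f$ solves (1).*

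*(b) If $S\ne\emptyset$, then $G(\mathbb R^n\setminus S)=\mathbb R^n\setminus Z^\infty$.*

*(c) All level sets $\{x:f(x)\le c\}$ are bounded if and only if $S$ is nonempty and bounded.*

**Proof.** (a) The bound follows from $G'^{-1}=M^{-1}E$ and Lemma 3.1. In particular, $\nabla f=G'^TG\ne0$ outside $S$. If $G(x)=G(x')=r\ne0$, then $D_t(v)=D_t(v')$ for $t=\|r\|$. Strict monotonicity gives $v=v'$, and so $x=x'$. Thus $G$ is an injective local diffeomorphism outside $S$.

(b) Suppose that $G(x)=td$ with $t>0$ and a unit vector $d\in Z^\infty$. Then (E1) and (14) give the contradiction

$$t=\langle D_t(v),d\rangle\le\langle D_0(v),d\rangle+\lambda t<t.$$

Conversely, let $r\notin Z^\infty$ and $t:=\|r\|>0$. By strong monotonicity, there are points $v^k$ with $D_t(v^k)+v^k/k=r$. If $\|v^k\|\to\infty$, then Lemma 3.2 applies with $\gamma_k=\|v^k\|/k$ and $r^k=r+o(1)$. It gives $r=\lim td^k\in Z^\infty$, which is false. Hence $\{v^k\}$ has an accumulation point $v$, and $D_t(v)=r$. By the uniqueness in (6), the corresponding $x$ satisfies $G(x)=r$.

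(c) If $S$ is nonempty and bounded, then $Z^\infty=\{0\}$. So Lemma 3.2 rules out an unbounded level set. Conversely, if the level sets are bounded, then $f$ has a minimizer. This is a solution by (a), and $S$ is itself a level set. $\square$

In the convergence statements, we disregard the case in which Algorithm 2.5 stops at a solution.

**Theorem 3.4** *Let $F$ be monotone. Algorithm 2.5 is well-defined for every $x^0$, and the following statements hold.*

*(a) Every accumulation point of $\{x^k\}$ solves (1).*

*(b) If $S\neq\emptyset$, then $R(x^k,F(x^k))\to0$.*

*(c) If $S$ is nonempty and bounded, then $\operatorname{dist}(x^k,S)\to0$. If, in addition, $F'$ is locally Lipschitz, then $\|G(x^k)\|=O(k^{-1/2})$.*

**Proof.** By Theorem 3.3 (a), the direction $p^k$ exists and satisfies

$$\|p^k\|\le4s_k^3,\qquad\nabla f(x^k)^Tp^k=-2f(x^k). \tag{15}$$

Hence the line search is finite.

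(a) Suppose that a subsequence converges to $\bar x\notin S$. By (15) and the uniform continuity of $\nabla f$ on bounded sets, the stepsizes are bounded away from zero on this subsequence. So $f$ is reduced by a fixed factor infinitely often, which contradicts $f(x^k)\ge f(\bar x)>0$.

(b) If there is an accumulation point, then $f(x^k)\to0$ by (a), and we use $\|R\|\le2\|\Phi\|$. Otherwise $\|x^k\|\to\infty$, and Lemma 3.2 gives the claim.

(c) The sequence is bounded by Theorem 3.3 (c), so the first claim follows from (a). If $F'$ is locally Lipschitz, then so is $\nabla f$. With (15), we get

$$f(x^k+\alpha p^k)\le(1-2\alpha)f(x^k)+C\alpha^2\qquad(0\le\alpha\le1).$$

Thus $\alpha_k\ge cf(x^k)$ for some $c>0$, and $f(x^{k+1})\le f(x^k)-\frac c2f(x^k)^2$. This implies $f(x^k)=O(1/k)$. $\square$

## 4 Local Convergence

The bound on $G'(x)^{-1}$ in Theorem 3.3 deteriorates near $S$. We now show that the inverses stay bounded near a solution $x^*$ that satisfies

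$$\|x-x^*\|\le c\,\|R(x,F(x))\|\qquad\text{for all }x\text{ near }x^*. \tag{16}$$

**Theorem 4.1** *Let $x^*\in S$, and suppose that one of the following conditions holds.*

*(a) $F$ is monotone and (16) is satisfied.*

*(b) $P$ is the Gaussian smoothing, and $I-V(I-F'(x^*))$ is nonsingular for all $V\in\partial J(x^*-F(x^*))$.*

*Then (16) holds, and $G'(x)^{-1}$ exists and is bounded for $x\ne x^*$ near $x^*$.*

**Proof.** Since $\|E\|\le2$, it suffices to bound the inverse of $M$.

(a) Assume that there are $x^k\to x^*$, $x^k\ne x^*$, and unit vectors $h_k$ with $M(x^k,t_k)h_k\to0$, where $t_k:=\|G(x^k)\|>0$. By (12),

$$h_k-m_k\to0,\qquad\langle m_k,h_k^--m_k\rangle\to0. \tag{17}$$

Put $\varepsilon_k:=t_k/(4s_k^2)$ and $\hat x^k:=x^k+6ct_kh_k$. Then

$$\hat u^k:=\hat x^k-F(\hat x^k)=u^k+6ct_kh_k^-+o(t_k).$$

The segment from $u^k$ to $u^k+6ct_kh_k^-$ has length $O(\varepsilon_k)$. By (P3) and (17), we have $P_u(\cdot,\varepsilon_k)h_k^-=m_k+o(1)$ uniformly on it. Integrating along the segment gives

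$$P(\hat u^k,\varepsilon_k)=P(u^k,\varepsilon_k)+6ct_km_k+o(t_k).$$

Using (17) again, we obtain

$$\hat x^k-P(\hat u^k,\varepsilon_k)=x^k-P(u^k,\varepsilon_k)+o(t_k)=G(x^k)-t_k\sigma(v^k)+o(t_k).$$

Since $\|P(\cdot,\varepsilon_k)-J\|\le t_k/4$, it follows that $\|R(\hat x^k,F(\hat x^k))\|\le3t_k$ for large $k$. We also have $\|R(x^k,F(x^k))\|\le2t_k$. Applying (16) at both points gives the contradiction

$$6ct_k=\|\hat x^k-x^k\|\le5ct_k.$$

(b) Let $\mathcal M$ be the compact set of nonsingular matrices in the assumption. By the mean value theorem and the upper semicontinuity of $\partial J$,

$$R(x,F(x))\in\mathcal M(x-x^*)+o(\|x-x^*\|).$$

This gives (16). By (8), upper semicontinuity and convexity, the distance from $P_u$ to $\partial J(x^*-F(x^*))$ tends to zero as $x\to x^*$. Formula (11) does not use monotonicity, and it shows that the distance from $M(x,\|G(x)\|)$ to $\mathcal M$ tends to zero. $\square$

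Condition (16) cannot be weakened here. If $G$ is semismooth at an isolated solution and the inverses are bounded, then

$$\|x-x^*\|\le C\|G'(x)(x-x^*)\|\le C\|G(x)\|+o(\|x-x^*\|),$$

and (16) follows from Theorem 2.4 (a).

**Theorem 4.2** *Let $F$ be monotone, let $x^*\in S$ satisfy (16), and let $P$ be semismooth at $(x^*-F(x^*),0)$. Then, for every starting point, Algorithm 2.5 has the following properties.*

*(a) The sequence $\{x^k\}$ converges to $x^*$.*

*(b) Eventually $\alpha_k=1$, and the convergence is Q-superlinear.*

*(c) It is Q-quadratic if $P$ is strongly semismooth at that point and $F'$ is locally Lipschitz.*

**Proof.** The set $S$ is homeomorphic to the convex set $Z$, and $x^*$ is isolated by (16). Hence $S=\{x^*\}$, and (a) follows from Theorem 3.4 (c). By Theorems 2.4 (c) and 4.1,

$$x^k+p^k-x^*=-G'(x^k)^{-1}\big[G(x^k)-G'(x^k)(x^k-x^*)\big]=o(\|x^k-x^*\|).$$

Under the assumptions of (c), this is $O(\|x^k-x^*\|^2)$. Since $G$ is locally Lipschitz and $\|x^k-x^*\|\le2c\|G(x^k)\|$, we get $f(x^k+p^k)=o(f(x^k))$. So the full step is eventually accepted. $\square$

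By Remark 2.6 (b), Theorem 4.2 (c) applies to the optimality conditions of linear semidefinite programs under (16) alone. For comparison, nonsingularity of the B-subdifferential of the usual projection-based system is equivalent to primal and dual nondegeneracy [2]. There is a gain already on the nonnegative orthant.

**Example 4.3** Let $K=\mathbb R^3_+$ and $F_i(x):=x_1+x_2+x_3$ for $i=1,2,3$. Then $F$ is monotone and $S=\{0\}$. The natural residual is positively homogeneous, so (16) holds and Theorem 4.2 (c) applies.

Now let $\phi$ be any NCP-function, that is, $\phi(a,b)=0$ exactly when $a,b\ge0$ and $ab=0$. For each $\theta>0$, the mapping with components $\phi(x_i,F_i(x))$ takes the constant value $(0,0,\phi(-2\theta,0))$ on the segment

$$\{(\theta+\eta,\ \theta-\eta,\ -2\theta):|\eta|\le\theta\}.$$

It therefore fails to be locally injective at nonsolutions arbitrarily close to $0$. In particular, the Fischer–Burmeister system has singular Jacobians at such points.

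## 5 Two Further Applications

We first return to the problem of Kanzow and Klug,

$$F(x)=0,\qquad x\in\Omega.$$

Here $\Omega$ is a bounded box with nonempty interior and diameter $\omega$. In this part, $F$ is only locally Lipschitz on a neighbourhood of $\Omega$, and neither monotonicity nor (A) is assumed.

Let $L>0$ be a Lipschitz constant of $H:=F\circ P_\Omega$, and let $\rho$ be a smooth probability density with compact support in $\operatorname{int}\Omega$. For $0<\delta\le\min\{1,1/(4L\omega)\}$, put

$$\Psi(x,t):=\int H\big((1-\varepsilon)x+\varepsilon w\big)\rho(w)\,dw,\qquad\varepsilon:=\frac{\delta t}{1+t}, \tag{18}$$

on $U:=\{x:\operatorname{dist}(x,\Omega)<\omega\}$. Let $G_\delta$ be the solution of (6). For $x\in\Omega$ and $t>0$, formula (18) evaluates $F$ only in $\operatorname{int}\Omega$. This respects the strict feasibility sought in [14].

We use Algorithm 2.1 of [14] with the minimum-scaling and tolerance zero, and we need two facts about it. First, for a semismooth system $G$ satisfying (A) on a bounded box, it either stops at a stationary point of $f$ on $\Omega$, or all its accumulation points are stationary [14, Theorem 3.4 and the comments on its assumptions]. Second, each iteration starts by trying the point

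$$x+\beta\big(P_\Omega(x+p)-x\big), \tag{19}$$

where $p$ is the Newton step, $\beta\in(0,1]$ and $1-\beta\le\|p\|$. This point is accepted if it reduces $\|G\|$ by a fixed factor.

**Theorem 5.1** *(a) On $\Omega$, we have $\frac23\|F\|\le\|G_\delta\|\le2\|F\|$. The function $\|G_\delta\|^2$ has a locally Lipschitz gradient on $U$, and $G_\delta$ is (strongly) semismooth if $F$ is.*

*(b) Let $F$ be semismooth. Suppose that $\partial F(x)$ consists of nonsingular matrices at each zero $x\in\Omega$, and that every $x\in\Omega$ with $0\in\partial F(x)^TF(x)+N_\Omega(x)$ is a zero. Then, for all sufficiently small $\delta$ and every interior starting point, the method of [14] applied to $G_\delta$ stops at a zero of $F$ or converges to one Q-superlinearly. The rate is Q-quadratic if $F$ is strongly semismooth.*

If $F$ itself satisfies (A), the last hypothesis in (b) just says that all stationary points of $\frac12\|F\|^2$ on $\Omega$ are solutions.

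**Proof.** (a) Condition (E1) holds with $\lambda=2\delta L\omega\le\frac12$. Since $\Psi(x,t)=H^\rho((1-\varepsilon)x,\varepsilon)$ and $P_\Omega$ is strongly semismooth, Lemmas 2.1 and 2.2 apply.

(b) Let $x\in\Omega$ with $t=\|G_\delta(x)\|>0$, and write

$$\zeta:=(1-\varepsilon)x+\varepsilon w,\qquad A:=\int F'(\zeta)\rho(w)\,dw.$$

Then $\Psi_x=(1-\varepsilon)A$. Since $E^T\nu=(1-\langle\Psi_t,\nu\rangle)\nu$, formula (7) shows that the gradient of $\frac12\|G_\delta\|^2$ is a positive multiple of $A^T\nu$.

We claim that all stationary points on $\Omega$ are zeros if $\delta$ is small. Otherwise, there are $\delta_j\to0$ and $x^j\in\Omega$ with $t_j>0$ and

$$\langle\nu_j,A_j(x-x^j)\rangle\ge0\qquad\text{for all }x\in\Omega. \tag{20}$$

Passing to a subsequence, we may assume that $x^j\to\bar x$ and $A_j\to A\in\partial F(\bar x)$. If $F(\bar x)\ne0$, then $\nu_j\to F(\bar x)/\|F(\bar x)\|$, because $\lambda_j\to0$. In this case the limit of (20) contradicts our hypothesis.

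If $F(\bar x)=0$, Clarke's inverse function theorem [8, Theorem 7.1.1] gives $\|x^j-\bar x\|=O(t_j)$. Also, $\|\zeta-x^j\|\le\delta_j\omega t_j=o(t_j)$. By semismoothness,

$$F'(\zeta)(x^j-\bar x)=F(\zeta)+o(t_j)$$

uniformly in $w$. Integration yields $\langle\nu_j,A_j(x^j-\bar x)\rangle=t_j+o(t_j)$, which contradicts (20) for $x=\bar x$. This proves the claim.

For such $\delta$, an infinite sequence of iterates therefore accumulates at a zero $x^*$. As $x\to x^*$ in $\Omega$, the distance from $\Psi_x$ to $\partial F(x^*)$ tends to zero. So $G_\delta'(x)^{-1}$ is bounded for $x\ne x^*$ near $x^*$ in $\Omega$, and the Newton step satisfies $x+p-x^*=o(\|x-x^*\|)$. The distance from the point (19) to $x^*$ is at most

$$\|x+p-x^*\|+\|p\|\,\|x-x^*\|=o(\|x-x^*\|),$$

and it is $O(\|x-x^*\|^2)$ in the strongly semismooth case. Since $\|x-x^*\|=O(\|G_\delta(x)\|)$, this point is accepted once $x$ is close to $x^*$. Induction completes the proof. $\square$

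Our second application concerns (1) with $T=N_K$ and continuously differentiable $F$. If only a merit function is wanted, neither an integral nor a barrier is needed. We start from the regularized gap function [12]

$$g_\gamma(x,y):=\max_{z\in K}\Big\{\langle y,x-z\rangle-\frac\gamma2\|x-z\|^2\Big\}.$$

For $0<c\le\frac1{20}$, put

$$\chi(x,y,c):=\big[(g_{1-c}(x,y)-g_{1+c}(x,y))/c\big]^{1/2}.$$

This is the square root of a multiple of the D-gap function, and it costs two projections. With $v$, $s$ and $\sigma$ as in (10), define $\tau(x,y)\ge0$ by the scalar equation

$$\tau=\chi\Big(x+\tau\sigma(v),\ y+\tau\sigma(v),\ \frac1{20s^2}\Big). \tag{21}$$

**Theorem 5.2** *Let $K$ be nonempty, closed and convex. Then $\tau$ is well-defined and comparable to $\|R\|$ on bounded sets, and $\tau^2$ is of class $C^1$. If $F$ is monotone, every stationary point of $\tau(x,F(x))^2$ solves (1), and the level sets of this function are bounded if and only if $S$ is nonempty and bounded.*

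**Proof.** Let $r_\gamma:=x-P_K(x-y/\gamma)$, so that $r_1=R$. By Danskin's theorem, $g_\gamma$ is of class $C^1$ in $(x,y,\gamma)$, with partial derivatives $y-\gamma r_\gamma$, $r_\gamma$ and $-\frac12\|r_\gamma\|^2$. Hence $\chi^2$ is the mean of $\|r_\gamma\|^2$ over $[\alpha,\beta]:=[1-c,1+c]$. The identity $P_K(x-y)=P_K(x-y/\gamma+(1/\gamma-1)R)$ gives

$$\|r_\gamma-R\|\le c'\|R\|,\qquad\big|\chi-\|R\|\big|\le c'\|R\|,\qquad c':=\frac c{1-c}, \tag{22}$$

for $\gamma\in[\alpha,\beta]$. Where $R\ne0$, we have

$$\nabla_x\chi=\frac{\beta r_\beta-\alpha r_\alpha}{2c\chi},\qquad\nabla_y\chi=\frac{r_\alpha-r_\beta}{2c\chi},\qquad\partial_c\chi=\frac{\|r_\alpha\|^2+\|r_\beta\|^2-2\chi^2}{4c\chi}.$$

Since $\gamma r_\gamma-y\in N_K(x-r_\gamma)$, the monotonicity of $N_K$ gives $\langle\nabla_x\chi,\nabla_y\chi\rangle\ge0$. Put $w:=\nabla_x\chi+\nabla_y\chi=(r_\alpha+r_\beta)/(2\chi)$. Then (22) yields

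$$1-2c\le\|w\|\le\frac1{1-2c},\qquad|\partial_c\chi|\le\frac{2(1-c)}{(1-2c)^2}\chi\le3\chi.$$

It also shows that all three derivatives are locally bounded, so $\chi$ is locally Lipschitz.

For $c=1/(20s^2)$, the right-hand side of (21) is a contraction in $\tau$ with constant $\|\sigma\|/(1-2c)<1$. As in Lemma 2.1 (a) and (b), it follows that $\tau$ is well-defined, comparable to $\|R\|$ on bounded sets, locally Lipschitz, and of class $C^1$ where it is positive. Hence $\tau^2$ is of class $C^1$.

Where $\tau>0$, implicit differentiation gives

$$\nabla\tau=\frac{(\nabla_x\chi+a,\ \nabla_y\chi+a)}{1-\langle w,\sigma\rangle},\qquad a:=\tau\sigma'(v)w-\partial_c\chi\,\frac{v}{10s^4},$$

with the derivatives of $\chi$ taken at the arguments in (21). Now

$$\langle\nabla_x\chi+a,\nabla_y\chi+a\rangle\ge\langle w,a\rangle\ge\frac{\tau\|w\|}{s^3}\Big(\|w\|-\frac3{10}\Big)>0.$$

For monotone $F$, this implies $\langle\nabla_x\tau+F'(x)^T\nabla_y\tau,\nabla_y\tau\rangle>0$. So there are no stationary points outside $S$.

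Finally, $R(x+\tau\sigma,y+\tau\sigma)=R(x,y)+\tau\sigma$. Thus (21) and (22) give $\|D_0(v)+\tau\sigma(v)\|\le\tau/(1-c')$ for $y=F(x)$. Since $c'\to0$ as $\|v\|\to\infty$, Lemma 3.2 applies with $t_k=\tau(x^k,F(x^k))$. The statement on level sets follows as in Theorem 3.3 (c). $\square$

## 6 Final Remarks

The smooth merit function assumed in [14] does not depend on any algebraic structure. It can be arranged for every locally Lipschitz equation on a bounded box and for every inclusion (1), without loss of semismoothness. For monotone inclusions, the Gaussian version of $\Phi$ gives semismoothness, bounded level sets and bounded inverse Jacobians under conditions that are also necessary, the last one in the semismooth case.

Some limitations remain. Unlike $\varphi$, the function $\Phi$ is implicit and couples all components. The Gaussian smoothing and (18) require $n$-dimensional integrals, so in high dimensions they are mainly existence results. The barrier version and Theorem 5.2 avoid integrals, but we have not tested them numerically. For unbounded $S$, we prove convergence of the residual but not of the iterates. Finally, Theorem 4.1 bounds the inverses of the Jacobians near $x^*$, which is all that Newton's method needs. It does not assert that every element of $\partial G(x^*)$ is nonsingular.
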